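# Nearly Optimal Learning of Class-Based Models under Log Loss in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a class-based model, each of $m$ contexts emits a symbol from an alphabet of size $k$, according to a law that depends only on which of $r$ hidden classes contains the context. Exhaustive search over partitions learns such a model under log loss at a rate governed by its number of parameters. Known efficient methods either lose a square root in the rate or need all nonzero probabilities to be comparable. We remove both limitations, for any number of classes. From $n$ independent observations, one convex program attains squared Hellinger risk $O(r(m+k)/n)$ whenever $r\ge\ln(m+k)$. This is minimax optimal for $m\le k$, and the estimator satisfies an oracle inequality for arbitrary conditional distributions. We also give a polynomial-time sequential predictor with log-loss regret $\widetilde O(r(m+k))$ against adaptively chosen contexts. Neither result requires separated classes, balanced classes, a lower bound on the probabilities, or mixing.

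## 1 Introduction

Contexts that predict alike should share their data. This principle underlies class-based language models (Brown et al., 1992), context quantization in compression (Forchhammer et al., 2004) and state aggregation in Markov chains (Zhang and Wang, 2020). It reduces the number of parameters from $mk$ to $rk$, at the price of searching for a partition of the contexts.

Language models and compressors are judged by log loss, and under this loss the search is poorly understood. Falahatgar et al. (2016) prove a near-optimal Kullback–Leibler (KL) rate for the global optimum of a penalized likelihood, but their algorithm is only shown to reach a stationary point. The efficient estimator of Zhu et al. (2022) needs every nonzero probability to be of order $1/k$. Spectral methods need no such condition (Jain and Orlitsky, 2020), but they control total variation. That yields a KL rate of about $\sqrt{r(m+k)/n}$ instead of $r(m+k)/n$.

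The difficulty is that log loss measures relative errors. A symbol may be frequent in one class and rare in another, so no rescaling of rows and columns equalizes the noise. To our knowledge, two questions have remained open. (i) Can a polynomial-time estimator attain the rate $r(m+k)/n$ for every class-based model? (ii) Can a polynomial-time predictor attain the corresponding regret when the contexts depend on the past? We answer both positively, up to logarithmic factors.

**Contributions.**

*1. Estimation from independent observations*

(a) We introduce a convex relaxation of maximum likelihood in which each probability is replaced by its truncations at all dyadic levels. Its squared Hellinger risk is at most a constant times
$$\min_r\Big\{\frac{r(m+k)}n+\Delta_r\Big\}+\frac{\min(m,k)\ln(m+k)}n,$$
where $\Delta_r$ is the mutual information lost by the best partition into $r$ classes. The estimator does not need to know $r$.

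(b) With one further logarithmic factor, the same bound holds for the KL risk. For any prescribed $r$, we also compute a partition whose loss of mutual information obeys the corresponding bound.

*2. Sequential prediction*

(a) We give a polynomial-time predictor with regret $\widetilde O(r(m+k))$ for adaptively chosen contexts. For $m\le k$, this is within logarithmic factors of the best regret achievable with the partition known.

(b) Consequently, a stationary Markov chain with $k$ states and $r$ distinct transition rows can be predicted efficiently with KL risk $\widetilde O(rk/n)$, however slowly it mixes.

## 2 Models and Objectives

### 2.1 Class-based models

A model is a row-stochastic matrix $P\in[0,1]^{m\times k}$. Its row $P_x$ is the law of the symbol emitted in context $x$. Let $\mathcal Q_r$ be the set of models with at most $r$ distinct rows. A *class* is a maximal set of contexts with the same row. Every matrix in $\mathcal Q_r$ has rank at most $r$.

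For nonnegative vectors, put $h^2(a,b)=\sum_y(\sqrt{a_y}-\sqrt{b_y})^2$. We write $h_J^2(a,b)$ when the sum is restricted to $y\in J$.

### 2.2 Estimation and sequential prediction

In *estimation*, the learner receives $n_x$ independent symbols from each $P_x$, with $\sum_xn_x=n$. In the *random design*, it receives $n$ independent pairs $\mathsf x\sim\pi$, $\mathsf y\sim P_{\mathsf x}$, where $\pi$ is unknown and arbitrary. For $f:[m]\to[r]$, define
$$\Delta(f)=I(\mathsf x;\mathsf y)-I(f(\mathsf x);\mathsf y)=\min_Q\sum_x\pi_x\mathrm{KL}(P_x\|Q_x),\qquad \Delta_r=\min_f\Delta(f).$$
The first minimum is over models whose row $Q_x$ depends only on $f(x)$.

In *sequential prediction*, there are $n$ rounds. In round $t$, a context $x_t$ is chosen by an arbitrary randomized rule that may depend on the whole past. The learner outputs a distribution $\hat p_t$ and then observes $y_t\sim P_{x_t}$. Its regret is
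$$\mathcal R_n=\mathbb E\sum_{t=1}^n\mathrm{KL}(P_{x_t}\|\hat p_t).$$
Markov chains are the case $m=k$, $x_{t+1}=y_t$.

### 2.3 Conventions

Throughout, $v=m+k$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides powers of $\ln(nv)$. For a vector $a$ and a matrix $N$, $a(T)$ and $N(S,T)$ are sums of entries over $T$ and $S\times T$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_i$ is the $i$-th largest singular value.

For a nonnegative vector $a$, let $\mathrm{nor}(a)=a/a([k])$, taken to be uniform if $a=0$. For a distribution $q$, let $q^\sharp=(1-1/n)q+\mathbf 1/(nk)$. Running times count arithmetic operations and singular value decompositions.

## 3 Fundamental Lower Bound

The following standard bound is our benchmark. It holds even when the partition is known, and is proved in Appendix B.

**Theorem 1.** *Let $k\ge3$, $r\le m$, $n\ge rk$, and let contexts be drawn independently from the uniform law $\pi$ on $[r]$. For every estimator and every sequential predictor,*
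$$\sup_{P\in\mathcal Q_r}\mathbb E\sum_x\pi_xh^2(P_x,\hat P_x)\ge\frac{rk}{32n},\qquad \sup_{P\in\mathcal Q_r}\mathcal R_n\ge\frac{rk}{32}.$$

## 4 Model Estimation Algorithm

### 4.1 Algorithm

Let $\Theta=\{2^{-j}:0\le j\le\lceil\log_2(nk)\rceil\}$. We lift a number $a\in[0,1]$ to the vector
$$\psi(a)=\big(\min(a,\theta)/\sqrt\theta\big)_{\theta\in\Theta}.$$
A matrix $Q$ is lifted to $\Psi(Q)$, with entries $\Psi(Q)_{x,(y,\theta)}=\sqrt{n_x}\,\psi_\theta(Q_{xy})$. Contexts with $n_x=0$ are left out and receive the uniform estimate. Let $N_{xy}$ count the occurrences of $y$ in context $x$. Put $\tau=(\ln v)/v$ and $\lambda=C_0\sqrt v$, where $C_0$ is the absolute constant of Lemma 3.

> **Algorithm 1: Lifted Least Squares**
>
> 1. Set $Z_{x,(y,\theta)}=N_{xy}\,\mathbf 1\{n_x\theta\ge\tau\}/\sqrt{n_x\theta}$.
> 2. Compute the minimizer $\hat X$ of $\frac12\|X-Z\|_F^2+\lambda\|X\|_*$ subject to $0\le X_{x,(y,\theta)}\le\sqrt{n_x\theta}$.
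> 3. For each $(x,y)$, choose $\hat a_{xy}\in[0,1]$ minimizing $\|\sqrt{n_x}\,\psi(a)-\hat X_{x,(y,\cdot)}\|$.
> 4. Output $\hat P_x=\mathrm{nor}(\hat a_x)$.

Step 2 is a semidefinite program of polynomial size. By strong convexity, solving it to additive accuracy $1$ moves $\hat X$ by at most $\sqrt2$ in Frobenius norm, which does not affect our bounds. Step 3 minimizes a piecewise quadratic function of one variable.

### 4.2 Performance guarantees

**Theorem 2.** *For every model $P$ and all counts $(n_x)$, Algorithm 1 satisfies*
$$\mathbb E\sum_xn_xh^2(P_x,\hat P_x)\lesssim\inf_{r\ge1,\;Q\in\mathcal Q_r}\Big\{r(m+k)+\sum_xn_x\mathrm{KL}(P_x\|Q_x)\Big\}+\min(m,k)\ln(m+k).$$

**Corollary 1.** *In the random design, let $\varepsilon_r=\Delta_r+(rv+\min(m,k)\ln v)/n$. For every $P$, $\pi$ and $r$:*

*(i) $\mathbb E\sum_x\pi_xh^2(P_x,\hat P_x)\lesssim\varepsilon_r$.*

*(ii) $\mathbb E\sum_x\pi_x\mathrm{KL}(P_x\|\hat P_x^\sharp)\lesssim\varepsilon_r\ln(2nk)$.*

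*(iii) One can compute in polynomial time a map $\hat f:[m]\to[r]$ with $\mathbb E\,\Delta(\hat f)\lesssim\varepsilon_r\ln(2nk)$.*

For $P\in\mathcal Q_r$ and $\ln k\le r\le m\le k$, part (i) matches Theorem 1 up to a constant factor. Part (iii) concerns the one-sided form of the objective of Brown et al. (1992). It applies even when the classes are too close to be recovered.

### 4.3 Sketch of the proof

The lift turns Hellinger distance into Euclidean distance, up to constants. It also sends equal rows to proportional rows, so $\Psi(Q)$ has rank at most $r$ for $Q\in\mathcal Q_r$.

Where $P_{xy}\gg\theta$, the entry of $Z$ has the wrong mean and a very large variance. Multiplying it by the unknown factor $\theta/P_{xy}$ would repair both. The part removed by this multiplication is nonnegative, and it sits where $\Psi(P)$ touches the upper constraint. It can therefore only push the solution towards the truth, and the algorithm need not remove it.

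The remaining noise has variance at most $\min(P_{xy}/\theta,\theta/P_{xy})$. This is summable over $\theta$, so the number of levels does not enter the bound. Appendix C contains the full proof.

## 5 Sequential Prediction with Adaptive Contexts

Theorem 2 controls an average over the contexts already seen. An adversary can next present a context on which the error is concentrated. Sequential prediction therefore needs a guarantee for each context separately, and we obtain one by a different method.

### 5.1 Algorithms

Let $L=\lceil6\ln(nv)\rceil$ and $s_j=2^jL$ for $j\ge0$. Each context refines its own estimate whenever its number of visits doubles. The other contexts supply a low-dimensional subspace, and its own new symbols locate it within that subspace.

> **Algorithm 2: Sequential Refinement**
>
> Each context $x$ starts with the uniform distribution $q_{x,0}$ and always predicts with its latest $q_{x,j}$.
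>
> After the $s_j$-th visit to $x$, store a matrix $N$. It has one row for each context visited at least $s_j$ times so far, including $x$. That row counts the first $s_j$ symbols of the context.
>
> After the $s_{j+1}$-th visit to $x$, refine $q=q_{x,j}$ using this $N$ and the $s_j$ new symbols of $x$:
>
> 1. Split the new symbols into $L$ equal folds. Let $z^{(i)}$ be $L$ times the count vector of fold $i$.
> 2. Partition $[k]$ into the buckets $\{y:2^{-\ell-1}<q_y\le2^{-\ell}\}$, $\ell\ge0$.
> 3. For each bucket $J$, and for $i=1,2,\dots$ while $J\neq\emptyset$:
>    - set $d=2z^{(i)}(J)+8L^2$ and obtain $(J',A)$ from Algorithm 3;
>    - let $\hat\mu_{J'}$ be the Euclidean projection of $Az^{(L)}_{J'}$ onto $\{w\ge0:w(J')\le d\}$;
>    - replace $J$ by $J\setminus J'$.
> 4. Set $q_{x,j+1}=\mathrm{nor}(\hat\mu)^\sharp$.

A *line* of a matrix is a row or a column. We write $V_y$ for row $y$ of $V$, viewed as a column vector.

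> **Algorithm 3: Spectral Smoother** (input $N,J,d,r$)
>
> Put $D=32dv/|J|$, $\beta=5\sqrt{L^3D}$, $\kappa=4rL/|J|$ and $\gamma=(nv)^{-2}$.
>
> 1. *Trim.* Let $S=\{x':N(x',J)\le4d\}$ and $T=\{y\in J:N(S,y)\le D\}$.
> 2. *Filter.* While $\sigma_{2r}(N_{S,T})>4\beta$, and at most $\lfloor L^2|J|/d\rfloor$ times, delete one random line from $S$ or $T$. If $U,V$ hold the current top $2r$ singular vectors, row $x'$ is chosen with probability $\|U_{x'}\|^2/(4r)$ and column $y$ with probability $\|V_y\|^2/(4r)$.
> 3. *Prune.* Let $V$ hold the top $\min(2r,\mathrm{rank}\,N_{S,T})$ right singular vectors of the final $N_{S,T}$. Start from $J'=T$, and maintain $H=\gamma I+\sum_{y\in J'}V_yV_y^\top$. While some $y\in J'$ has $V_y^\top H^{-1}V_y>\kappa$, delete it from $J'$.
> 4. Return $J'$ and $A=V_{J'}H^{-1}V_{J'}^\top$, with $A=0$ if $V$ has no columns.

Lemma 5 shows that $|J'|\ge|J|/2$. Hence the index $i$ in Algorithm 2 stays below $L$, and the running time is polynomial in $n$, $m$, $k$ and $r$.

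### 5.2 Performance guarantees

**Theorem 3.** *Let $P\in\mathcal Q_r$. For every rule choosing the contexts and every class $C$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t:\,x_t\in C}\mathrm{KL}(P_{x_t}\|\hat p_t)\lesssim L^8r|C|+L^9(m+k).$$
*In particular, $\mathcal R_n\lesssim L^9\,r(m+k)$.*

If $r$ is unknown, a uniform Bayesian mixture of the predictors for $r=1,\dots,m$ adds at most $\ln m$ to $\mathcal R_n$.

**Corollary 2.** *Let $x_1,x_2,\dots$ be a stationary Markov chain on $[k]$ with transition matrix $P\in\mathcal Q_r$. From $x_1,\dots,x_n$ one can compute in polynomial time a distribution $\hat p$ with $\mathbb E\,\mathrm{KL}(P_{x_n}\|\hat p)=\widetilde O(rk/n)$.*

### 5.3 Sketch of the proof

The current estimate is flat on each bucket. There, squared Euclidean error measures Hellinger error, up to a correction controlled by the error of the current estimate. Trimming and filtering bound the noise from other classes, and pruning bounds the variance of the final fit. Symbols discarded by these steps are handled in later iterations.

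One refinement contracts the error and adds $\widetilde O(r+v/g)$, where $g$ is the number of members of the class that already have enough samples. Successive members see $g=1,2,\dots$, and the harmonic sum gives the theorem. The details are in Appendix D.

## 6 Related Work

**Recovering the classes.** The greedy methods of Brown et al. (1992) and Kneser and Ney (1993) come without risk bounds. Stratos et al. (2014) recover the classes spectrally, with a sample size that depends on the conditioning of the model. Sanders et al. (2020) determine when the classes of a block Markov chain can be recovered, for a fixed number of balanced classes with comparable transition probabilities. We do not attempt recovery, which is why we need no separation.

**Low-rank probability matrices.** Huang et al. (2018), Jain and Orlitsky (2020) and Zhang and Wang (2020) give efficient estimators in total variation. Falahatgar et al. (2016) and Zhu et al. (2022) are the closest works in KL divergence. These papers treat low-rank families that go beyond $\mathcal Q_r$. When specialized to $\mathcal Q_r$, none gives an efficient $1/n$ rate in KL or squared Hellinger loss without entrywise bounds.

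**Prediction without mixing.** Han, Jana and Wu (2023) show that the optimal prediction risk for unstructured chains is of order $k^2/n$, up to a logarithm. Han, Jiang and Wu (2024) obtain $\widetilde O(r(r+k)/n)$ for hidden Markov models with $r$ states and $k$ symbols, in time $n^{O(r^2+rk)}$. The bigram model of Brown et al. belongs both to their family and to ours. Corollary 2 attains their rate for it, up to logarithms, in polynomial time.

**Techniques.** The nuclear-norm argument follows Koltchinskii et al. (2011). The tolerance of convex relaxations to favourable perturbations goes back to Feige and Kilian (2001), and lifting by levels is used in imaging (Pock et al., 2010). Trimming follows Feige and Ofek (2005), and Lemma 6 is a simple form of a discrepancy argument of Bilu and Linial (2006). Our filter adapts the curated SVD of Jain and Orlitsky (2020) and the whitened scores of Diakonikolas et al. (2021). Pruning is a variant of the leverage reduction of Cohen et al. (2015).

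## 7 Conclusion and Future Work

When $m\le k$, class-based models can be learned under log loss in polynomial time at the optimal rate, up to logarithmic factors, for every number of classes.

Three gaps remain. For $m\gg k$, a mixture over all partitions has regret $O(m\ln r+rk\ln n)$, and our term $rm$ does not match it. The power $L^9$ in Theorem 3 has not been optimized. Finally, we prove an oracle inequality only for independent observations.

## A Elementary Inequalities

Write $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$, so that $\mathrm{KL}(p\|q)=\sum_y\mathrm{kl}(p_y,q_y)$.

**Lemma 1.** *Let $p,q$ be distributions on $[k]$.*

*(i) $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ for $a,b\ge0$.*

*(ii) If $\min_yq_y\ge1/(nk)$, then $\mathrm{KL}(p\|q)\le(9+4\ln(nk))\,h^2(p,q)$.*

*(iii) $h(\mathrm{nor}(a),p)\le2h(a,p)$ for every vector $a\ge0$, and $h^2(q^\sharp,q)\le2/n$.*

*(iv) For $a,b\ge0$ and $\omega,\epsilon>0$,*
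$$(\sqrt a-\sqrt b)^2\le(1+1/\epsilon)\,(a-b)^2/\omega+\epsilon(\sqrt\omega-\sqrt b)^2 .$$

*(v) If $B$ is a sum of independent Bernoulli variables, then $\mathbb P\big((\sqrt B-\sqrt{\mathbb EB})^2>u\big)\le2e^{-u}$.*

*Proof.* (i) Apply $\ln t\ge1-1/t$ with $t=\sqrt{a/b}$.

(ii) Let $t=p_y/q_y\le nk$. If $t\le4$, then $t\ln t-t+1\le(t-1)^2\le9(\sqrt t-1)^2$. Otherwise $t\ln t-t+1\le t\ln t\le4(\sqrt t-1)^2\ln t$.

(iii) The vector $\sqrt{\mathrm{nor}(a)}$ is a unit vector nearest to $\sqrt a$. For the second claim, $h^2$ is at most the $\ell_1$ distance.

(iv) Put $u=|\sqrt a-\sqrt b|$, $w=|\sqrt\omega-\sqrt b|$ and $\delta=|a-b|/\sqrt\omega$. Then $\sqrt\omega\,u\le(\sqrt b+w)u\le(\sqrt a+\sqrt b)(u+w)$. Multiplying by $u/\sqrt\omega$ gives $u^2\le\delta(u+w)$. Hence $u^2\le\delta^2+2\delta w\le(1+1/\epsilon)\delta^2+\epsilon w^2$.

(v) Chernoff's bound for either tail at $b$ is $\exp(-\mathrm{kl}(b,\mathbb EB))$. Now use (i). ∎

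## B Proof of Theorem 1 – Lower Bound

Form $\ell=\lfloor(k-1)/2\rfloor\ge k/4$ disjoint pairs of symbols in $[k-1]$. Independently for each context $x\le r$ and each pair, give mass $\delta=r/(2n)$ to a uniformly chosen member of the pair. Put the remaining mass of the row on symbol $k$. Contexts $x>r$ copy context $1$.

A given pair is never observed in a given context with probability at least $(1-1/(2n))^n\ge1/2$. On that event, the posterior is uniform on two alternatives at squared Hellinger distance $2\delta$. Any estimate then has expected error at least $\delta/2$ on this pair. The Bayes risk is therefore at least $\ell\delta/4\ge rk/(32n)$.

The same bound holds with fewer than $n$ observations. Summing it over the rounds and using Lemma 1(i) gives the regret bound. ∎

## C Proof of Theorem 2 – Lifted Least Squares

The proof uses two lemmas, established in Section C.2.

**Lemma 2.** *For $a,b\in[0,1]$:*

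*(i) $(\sqrt a-\sqrt b)^2\le2\|\psi(a)-\psi(b)\|^2+1/(nk)$.*

*(ii) $\|\psi(a)-\psi(b)\|^2\le16(\sqrt a-\sqrt b)^2$.*

*(iii) $\sum_{\theta\in\Theta}(a-\theta)_+(\theta-b)_+/\theta\le16\,\mathrm{kl}(a,b)$.*

With the convention $\theta/0=\infty$, define
$$\alpha_{xy\theta}=\frac{\mathbf 1\{n_x\theta\ge\tau\}\min(1,\theta/P_{xy})}{\sqrt{n_x\theta}},\qquad W_{x,(y,\theta)}=\alpha_{xy\theta}(N_{xy}-n_xP_{xy}).$$
Let $\mathrm{dist}_\lambda(W)$ be the Frobenius distance from $W$ to the set of matrices of operator norm at most $\lambda$.

**Lemma 3.** *There is an absolute constant $C_0$ such that $\mathbb E\,\mathrm{dist}_\lambda^2(W)\lesssim\tau mk+1$ for $\lambda=C_0\sqrt v$.*

### C.1 Main argument

Fix $Q\in\mathcal Q_r$, and put $\Gamma=\sum_xn_x\mathrm{KL}(P_x\|Q_x)$, $M=\Psi(P)$ and $B=\Psi(Q)$. Both matrices satisfy the constraints of Step 2, and $B$ has rank at most $r$.

**Decomposing the data.** Let $M^0$ agree with $M$ where $n_x\theta<\tau$ and vanish elsewhere. Let $F_{x,(y,\theta)}=(1-\theta/P_{xy})_+Z_{x,(y,\theta)}$. Comparing entries shows that
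$$Z=M-M^0+W+F.$$
Since $M_{x,(y,\theta)}^2\le n_x\theta$ and the levels are dyadic, $\|M^0\|_F^2\le2\tau mk$.

The matrix $F$ is nonnegative and supported where $P_{xy}>\theta$. At these entries $M$ equals the upper constraint $\sqrt{n_x\theta}$. Hence $\langle F,\hat X-M\rangle\le0$, which gives
$$\langle F,\hat X-B\rangle\le\langle F,M-B\rangle. \tag{1}$$
At the same entries,
$$\mathbb EF_{x,(y,\theta)}\le\sqrt{n_x/\theta}\,(P_{xy}-\theta),\qquad (M-B)_{x,(y,\theta)}=\sqrt{n_x/\theta}\,(\theta-Q_{xy})_+ .$$
So $\mathbb E\langle F,M-B\rangle\le16\Gamma$ by Lemma 2(iii). Lemmas 2(ii) and 1(i) give $\|M-B\|_F^2\le16\Gamma$.

**The basic inequality.** Put $Y=\hat X-B$. First-order optimality of $\hat X$ and convexity of the nuclear norm give
$$\langle\hat X-Z,Y\rangle\le\lambda(\|B\|_*-\|B+Y\|_*).$$
Write $W=W_1+W_2$, with $\|W_1\|\le\lambda$ and $\|W_2\|_F=\mathrm{dist}_\lambda(W)$. Substituting the decomposition of $Z$ and using (1),
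$$\|Y\|_F^2\le\langle M-B-M^0+W_2,Y\rangle+\langle F,M-B\rangle+\lambda\big(\|Y\|_*+\|B\|_*-\|B+Y\|_*\big).$$

Let $Y''$ be obtained from $Y$ by projecting out the column space of $B$ on the left and its row space on the right. Then $Y'=Y-Y''$ has rank at most $2r$ and $\|Y'\|_F\le\|Y\|_F$. Also $\|B+Y''\|_*=\|B\|_*+\|Y''\|_*$. The last bracket is therefore at most $2\|Y'\|_*\le\sqrt{8r}\,\|Y\|_F$. Solving the resulting quadratic inequality,
$$\|\hat X-M\|_F^2\lesssim\|M-B\|_F^2+\|M^0\|_F^2+\mathrm{dist}^2_\lambda(W)+\lambda^2r+\langle F,M-B\rangle .$$
By Lemma 3 and the bounds above, $\mathbb E\|\hat X-M\|_F^2\lesssim\Gamma+rv+\tau mk$.

**Reading off the estimate.** Step 3 gives $\|\Psi(\hat a)-\hat X\|_F\le\|M-\hat X\|_F$, so $\|\Psi(\hat a)-M\|_F\le2\|\hat X-M\|_F$. By Lemma 2(i),
$$\sum_xn_xh^2(\hat a_x,P_x)\le8\|\hat X-M\|_F^2+1 .$$
Normalization costs a factor $4$, by Lemma 1(iii). Finally, $\tau mk\le\min(m,k)\ln v$. ∎

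### C.2 Postponed proofs

*Proof of Lemma 2.* We may assume $a>b$: parts (i) and (ii) are symmetric, and the sum in (iii) vanishes when $a\le b$. We use
$$(\sqrt a-\sqrt b)^2\le(a-b)^2/a\le4(\sqrt a-\sqrt b)^2 .$$

(i) The claim is trivial if $a\le1/(nk)$. Otherwise some level lies in $[a,2a)$, and it contributes at least $(a-b)^2/(2a)$.

(ii) The levels $\theta\ge a$ contribute at most $2(a-b)^2/a$. A level in $(b,a)$ contributes $\theta(1-b/\theta)^2\le\theta(1-b/a)^2$. These contributions also sum to at most $2(a-b)^2/a$.

(iii) We may assume $b>0$. At most $1+\log_2(a/b)$ terms are nonzero, and each is at most $(a-b)^2/a$. If $a\le e^2b$, the sum is at most $16(\sqrt a-\sqrt b)^2\le16\,\mathrm{kl}(a,b)$. Otherwise it is at most $2a\ln(a/b)$, while $\mathrm{kl}(a,b)\ge\frac a2\ln(a/b)$. ∎

*Proof of Lemma 3.* We use Corollary 3.12 of Bandeira and van Handel (2016). Let $X$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$. If the variances in each row sum to at most $\varsigma^2$, then
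$$\mathbb P(\|X\|\ge3\varsigma+t)\le p\exp\big(-t^2/(c_0b^2)\big) \tag{2}$$
for all $t\ge0$, where $c_0$ is an absolute constant.

**Reduction to independent counts.** We have $W=\sum_{i\le n}(A_i-\mathbb EA_i)$, where the independent matrices $A_i$ are the contributions of the single observations. The function $\Phi=\mathrm{dist}_\lambda^2$ is convex and even. Symmetrization with random signs $\epsilon_i$ gives $\mathbb E\Phi(W)\le\mathbb E\Phi(2\sum_i\epsilon_iA_i)$.

Next we apply Le Cam's Poissonization. Take independent copies $A_{i1},A_{i2},\dots$ of $\epsilon_iA_i$ and independent $K_i\sim\mathrm{Poisson}(1)$. Let $\Xi=\sum_i\sum_{j\le K_i}A_{ij}$. Its conditional expectation given $(A_{i1})_i$ is $(1-1/e)\sum_iA_{i1}$. By Jensen's inequality,
$$\mathbb E\Phi(W)\le\mathbb E\Phi(c\,\Xi),\qquad c=2e/(e-1).$$
Write $\Lambda_{xy}=n_xP_{xy}$. Then $\Xi_{x,(y,\theta)}=\alpha_{xy\theta}\xi_{xy}$. The $\xi_{xy}$ are independent, and each is a difference of two independent $\mathrm{Poisson}(\Lambda_{xy}/2)$ variables.

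**Truncation.** We drop the indices $x,y$. Let $w=\max(\Lambda,\tau)$ and $\zeta=\xi/\sqrt w$, so that $\mathbb E\zeta^2\le1$. Split $\zeta=\zeta'+\zeta''$, where $\zeta'=\zeta\mathbf 1\{|\zeta|\le\tau^{-1/2}\}$.

If $\zeta''\ne0$, then $|\xi|>1$. As $\xi$ is an integer, this implies $\xi^4\le\frac43(\xi^4-\xi^2)$. The variable $\xi^4-\xi^2$ is nonnegative with mean $3\Lambda^2$. Therefore
$$\mathbb E\zeta''^2\le\tau\,\mathbb E\zeta''^4\le4\tau\Lambda^2/w^2\le4\tau. \tag{3}$$

**Separating the levels.** Put $u=n_x\theta$. We claim that
$$\sqrt w\,\alpha_{xy\theta}\le\min\big(\sqrt{w/u},\sqrt{u/w}\big).$$
This is clear if $u\ge w$ or $u<\tau$. If $\tau\le u<w$, then $w=\Lambda$ and the left side equals $\sqrt{u/w}$.

Call $i=\lfloor\log_2(u/w)\rfloor$ the offset of the entry. By the claim, $\sqrt w\,\alpha_{xy\theta}\le\rho_i:=2^{(1-|i|)/2}$. Each pair $(x,y)$ has at most one entry of each offset. Hence
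$$\Xi=\Xi''+\sum_{i\in\mathbb Z}\rho_i\,\Xi^{(i)},$$
where $\Xi''$ collects the terms $\zeta''$ and $\rho_i\Xi^{(i)}$ collects the terms $\zeta'$ at offset $i$. By (3), $\mathbb E\|\Xi''\|_F^2\lesssim\tau mk$.

The entries of $\Xi^{(i)}$ are independent, symmetric and bounded by $\tau^{-1/2}$. Their variances sum to at most $k$ in a row and at most $m$ in a column. At most $mk$ columns are not identically zero. Applying (2) to the symmetric dilation, with $p\le v^2$,
$$\mathbb P\big(\|\Xi^{(i)}\|\ge3\sqrt v+t\big)\le v^2e^{-\tau t^2/c_0}.$$
Let $K=3+2\sqrt{c_0}$. Integrating the tail and using $\tau v=\ln v$,
$$\mathbb E\,\mathrm{dist}^2_{K\sqrt v}(\Xi^{(i)})\le m\,\mathbb E\big(\|\Xi^{(i)}\|-K\sqrt v\big)_+^2\le m\,v^{-2}c_0/\tau\lesssim1 .$$
Finally, take $C_0=cK\sum_i\rho_i$. Then
$$\mathrm{dist}_\lambda(c\,\Xi)\le c\|\Xi''\|_F+c\sum_i\rho_i\,\mathrm{dist}_{K\sqrt v}(\Xi^{(i)}),$$
and Minkowski's inequality completes the proof. ∎

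### C.3 Proof of Corollary 1

(i) Condition on $(n_x)$ and apply Theorem 2 with a matrix $Q$ attaining $\Delta_r$. To pass from the weights $n_x$ to $\pi_x$, note that
$$n\pi_x\le2n_x+n\pi_x\mathbf 1\{n_x<n\pi_x/2\}.$$
The last term has mean at most $n\pi_xe^{-n\pi_x/8}\le3$. Since $h^2\le2$, it adds at most $6m/n$ to the risk.

(ii) Combine (i) with Lemma 1(ii) and (iii).

(iii) We cluster in Hellinger distance, as Chaudhuri and McGregor (2008) do. Given points in Euclidean space, one can select in polynomial time at most $r$ of them whose $r$-means cost is within an absolute constant of the optimum (Jain and Vazirani, 2001). Apply this to the points $\sqrt{\hat P_x}$ with multiplicities $n_x$. Let $\hat f$ send each context to its nearest centre, and let $\tilde Q_x$ be the distribution at that centre.

Comparing with the centres $\sqrt{Q_x}$ and using the triangle inequality,
$$\sum_xn_xh^2(P_x,\tilde Q_x)\lesssim\sum_xn_x\big(h^2(P_x,\hat P_x)+\mathrm{KL}(P_x\|Q_x)\big).$$
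So the proofs of (i) and (ii) apply to $\tilde Q$. Finally, $\Delta(\hat f)\le\sum_x\pi_x\mathrm{KL}(P_x\|\tilde Q_x^\sharp)$. ∎

## D Proof of Theorem 3 – Sequential Refinement

### D.1 Preliminaries and main argument

Draw in advance an independent sequence of symbols from each $P_x$. The $i$-th visit to $x$ reveals the $i$-th term of its sequence. This does not change the law of the process.

Fix $s$ and put $\Lambda=sP$. A count matrix $N$, whose rows are indexed by some of the contexts, is *regular* if
$$\big(\sqrt{N(S,T)}-\sqrt{\Lambda(S,T)}\big)^2\le L(|S|+|T|) \tag{4}$$
for all sets $S$ of its rows and $T$ of its columns. We repeatedly use the following consequence. If one of $N(S,T)$ and $\Lambda(S,T)$ is at least $4u$ and the other is at most $u$, then $u\le L(|S|+|T|)$.

**Lemma 4.** *For fixed $s$, the matrix counting the first $s$ symbols of all contexts is regular with probability at least $1-1/n$.*

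*Proof.* By Lemma 1(v) and a union bound, (4) fails with probability at most $2\sum_{i,j\ge1}(ve^{-L})^{i+j}\le8v^2e^{-2L}\le1/n$. ∎

Regularity passes to every subset of the rows, however it is chosen. This is what makes adaptive contexts harmless. The next result is proved in Section D.3.

**Proposition 1.** *Let $s=s_j\le n$. Fix a regular $N$, a distribution $q$ with entries at least $1/(nk)$, and a distribution $p$. Suppose that $N$ has $g\ge1$ rows $x'$ with $P_{x'}=p$. Let $q'$ be the refinement of $q$ computed from $N$ and $s$ independent symbols from $p$. Then, for an absolute constant $C_1$,*
$$\mathbb E\,s\,h^2(p,q')\le\tfrac14\,s\,h^2(p,q)+C_1L^6(r+v/g).$$

*Proof of Theorem 3.* Let $I_{x,j}$ indicate that $x$ is visited at least $s_j$ times. On this event, let $g_{x,j}$ be the number of contexts of its class in the matrix stored at the $s_j$-th visit. Define $q_{x,j+1}$ from the pre-drawn symbols, whether or not they are all revealed. Put
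$$u_{x,j}=\mathbb E\big[I_{x,j}\,s_j\,h^2(P_x,q_{x,j})\big].$$

Condition on the history up to the $s_j$-th visit. The stored matrix and $q_{x,j}$ are then fixed, and the next $s_j$ symbols of $x$ are independent draws from $P_x$. We have $I_{x,j+1}\le I_{x,j}$ and $s_{j+1}=2s_j$. So Proposition 1 and Lemma 4 give, for $s_j\le n$,
$$u_{x,j+1}\le\tfrac12u_{x,j}+2C_1L^6\,\mathbb E\big[I_{x,j}(r+v/g_{x,j})\big]+4 .$$
Also $u_{x,0}\le2L$, and at most $L$ indices have $s_j\le n$.

For fixed $j$, the members of a class $C$ reach $s_j$ visits one at a time. Their values $g_{x,j}$ are $1,2,\dots$, so $\sum_{x\in C}I_{x,j}/g_{x,j}\le1+\ln m\le L$. Summing the recursion over $j$ and $x\in C$,
$$\sum_{x\in C}\sum_ju_{x,j}\lesssim L^7r|C|+L^8v .$$
The first $s_1$ visits to a context cost at most $2L\ln k$. For $j\ge1$, the estimate $q_{x,j}$ is used at most $s_j$ times, and only if $I_{x,j}=1$. By Lemma 1(ii), its expected cost is $\lesssim Lu_{x,j}$. This proves the bound for $C$. Summing over the classes bounds $\mathcal R_n$. ∎

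*Proof of Corollary 2.* We use the averaging argument of Han, Jana and Wu (2023). For $t\le n$, run Algorithm 2 with horizon $n$ on the last $t$ states, and record its prediction of the next state. Let $\hat p$ be the average of these $n$ predictions. By stationarity, the $t$-th prediction has the expected loss of round $t$. Convexity of KL then bounds the risk by $\mathcal R_n/n$. ∎

### D.2 Analysis of the smoother

**Lemma 5.** *If $d\ge8L^2$, then Algorithm 3 always returns $|J'|\ge|J|/2$. Moreover, $0\preceq A\preceq I$, every column of $A$ has squared norm at most $\kappa$, and $\|(I-A)V_{J'}\|\le\sqrt\gamma$.*

*Proof.* Since $N(S,J)\le4dm$, trimming removes at most $4dm/D\le|J|/8$ columns. Filtering removes at most $L^2|J|/d\le|J|/8$.

Each pruning step multiplies $\det H$ by less than $e^{-\kappa}$, while the eigenvalues of $H$ stay in $[\gamma,1+\gamma]$. The number of such steps is thus at most $2r\ln(1+1/\gamma)/\kappa\le rL/\kappa=|J|/4$.

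The definition of $A$ gives $0\preceq A\preceq I$, so $(A^2)_{yy}\le A_{yy}\le\kappa$. Finally, $(I-A)V_{J'}=\gamma V_{J'}H^{-1}$ has singular values of the form $\gamma t/(t^2+\gamma)\le\sqrt\gamma$. ∎

**Lemma 6.** *Let $N$ be regular. Suppose that all line sums of $N_{S,T}$ are at most $D$ and all line sums of $\Lambda_{S,T}$ are at most $4D$. Then $\|(N-\Lambda)_{S,T}\|\le\beta$.*

*Proof.* Let $S'\subseteq S$ and $T'\subseteq T$. By (4) and the bounds on the line sums,
$$|N(S',T')-\Lambda(S',T')|\le\sqrt{2L\max(|S'|,|T'|)}\cdot3\sqrt{D\min(|S'|,|T'|)}=3\sqrt{2LD|S'||T'|}.$$
Let $w\ge0$ have sorted entries $w_1\ge w_2\ge\cdots$. It is a nonnegative combination of the unit-norm indicators of its initial segments. The total weight is
$$\sum_iw_i\big(\sqrt i-\sqrt{i-1}\big)\le\|w\|\sqrt{1+\ln v}.$$
Splitting by sign, every unit vector is a combination of unit-norm indicators with total absolute weight at most $\sqrt{2+2\ln v}\le\sqrt L$. Hence the operator norm is at most $3L\sqrt{2LD}\le\beta$. ∎

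The sets $J$ depend on $N$, so a small observed line sum need not imply a small expected one. The filter deals with such lines.

**Lemma 7.** *Let $N$ be regular. With probability at least $1-ve^{-L}$, the filter ends with $\sigma_{2r}(N_{S,T})\le4\beta$.*

*Proof.* After trimming, all line sums of $N_{S,T}$ are at most $D$. Call a line *bad* if, at that moment, its sum in $\Lambda_{S,T}$ exceeds $4D$. By (4), there are at most $Lv/D$ bad rows and at most $Lv/D$ bad columns. Their total number $b$ therefore satisfies $16Lb\le L^2|J|/d$.

Since $\Lambda$ has rank at most $r$, Lemma 6 gives
$$\sigma_{r+1}\le\beta\quad\text{for every submatrix of } N_{S,T}\text{ without bad lines.} \tag{5}$$

We show that each deletion hits a bad line with probability at least $1/16$. Write the current matrix as $U\Sigma V^\top+N'$, where the first term is its top-$2r$ part. Let $\sigma>4\beta$ be its $2r$-th singular value. Then $U^\top N'=0$, $N'V=0$ and $\|N'\|\le\sigma$.

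Let $\Pi_1,\Pi_2$ be the coordinate projections onto the bad rows and bad columns. Put $B_1=U^\top\Pi_1U$ and $B_2=V^\top\Pi_2V$. Consider
$$K=U^\top(I-\Pi_1)N_{S,T}(I-\Pi_2)V=(I-B_1)\Sigma(I-B_2)+U^\top\Pi_1N'\Pi_2V .$$
By (5), $\sigma_{r+1}(K)\le\beta$.

Let $R_i$ project onto the eigenvectors of $B_i$ with eigenvalue at most $1/4$, and let $a_i$ be the number of its other eigenvalues. Define
$$\tilde K=(I-B_1R_1)\Sigma(I-B_2R_2)+(\Pi_1UR_1)^\top N'(\Pi_2VR_2).$$
Its smallest singular value is at least $(\frac9{16}-\frac14)\sigma>\beta$. Moreover $R_1KR_2=R_1\tilde KR_2$, and this matrix differs from $\tilde K$ by a matrix of rank at most $a_1+a_2$. If $a_1+a_2<r$, Weyl's inequality would give $\sigma_{r+1}(K)>\beta$, a contradiction.

Hence $\operatorname{tr}B_1+\operatorname{tr}B_2\ge r/4$. The probability of deleting a bad line is this sum divided by $4r$, so it is at least $1/16$.

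By (5), the loop condition fails once no bad line remains. Split the first $16Lb$ permitted deletions into $b$ blocks of length $16L$. If the condition still holds after them, some block contained no hit. This has probability at most $b(15/16)^{16L}\le ve^{-L}$. ∎

### D.3 Proof of Proposition 1

Put $\mu=sp$ and $\nu=sq$. Let $G$ be the set of $g$ rows in the statement. Consider iteration $i$ of Step 3 in one bucket, with current set $J$, and write $e_J=h_J^2(\mu,\nu)$. The set $J$ is determined by the folds before $i$ and by earlier deletions. We prove that, conditionally on these,
$$\mathbb E\,h^2_{J'}(\hat\mu,\mu)\le\frac{e_J}{32L}+O\big(L^4(r+v/g)\big). \tag{6}$$

**Failure events.** By Lemma 1(v), with probability at least $1-2e^{-L}$ we have $(\sqrt{z^{(i)}(J)}-\sqrt{\mu(J)})^2\le L^2$. This implies
$$\mu(J)\le d\le4\mu(J)+12L^2. \tag{7}$$
The probability that (7) or the conclusion of Lemma 7 fails is at most $(v+2)e^{-L}\le1/n$. We always have $h^2_{J'}(\hat\mu,\mu)\le d+s\le3n+8L^2$, so failures contribute $O(L^2)$ to (6).

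We now condition also on fold $i$ and on the deletions, and assume that neither failure occurs. Fold $L$ is still independent.

**Small mass.** If $g<4L^2|J|/d$, then $h^2_{J'}(\hat\mu,\mu)\le2d\le8L^2v/g$, which suffices. From now on, assume $g\ge4L^2|J|/d$.

**Most of the class survives.** Let $G_1\subseteq G$ be the rows removed by trimming. Then $N(G_1,J)\ge4d|G_1|$ and $\Lambda(G_1,J)\le d|G_1|$. By (4), $d|G_1|\le L(|G_1|+|J|)$, so $|G_1|\le2L|J|/d$. The filter removes at most $L^2|J|/d$ further rows. The surviving set $G'\subseteq G$ thus has size $g'\ge g/2$.

**The subspace nearly contains the target.** Let $T$ be the column set after filtering. Define
$$T_0=\{y\in T:g'\mu_y>4D\},\qquad\tilde\mu=\mu\,\mathbf 1_{T\setminus T_0}.$$
We have $N(G',T_0)\le D|T_0|\le g'\mu(T_0)/4$. By (4),
$$g'\mu(T_0)/4\le L(g'+|T_0|)\le Lg'+Lg'\mu(T_0)/(4D).$$
Since $D\ge2L$, it follows that $\mu(T_0)\le8L$.

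Let $\bar N\in\mathbb R^T$ be the average of the rows of $N$ in $G'$. It has three properties.

- By Lemma 7, its distance to the span of $V$ is at most $4\beta/\sqrt{g'}$.
- By Lemma 6 applied to $G'\times(T\setminus T_0)$, it is within $\beta/\sqrt{g'}$ of $\mu$ on $T\setminus T_0$.
- On $T_0$, its entries are at most $D/g'$ and sum to at most $2L$. Its norm there is at most $\sqrt{2LD/g'}\le\beta/\sqrt{g'}$.

So $\tilde\mu$ is within $6\beta/\sqrt{g'}$ of $VV^\top\tilde\mu$. As $\|V^\top\tilde\mu\|\le n$, Lemma 5 gives
$$\|(I-A)\tilde\mu_{J'}\|\le6\beta/\sqrt{g'}+1/v. \tag{8}$$

**Euclidean error.** Restrict all vectors to $J'$, and write
$$Az^{(L)}-\tilde\mu=A(z^{(L)}-\mu)+A(\mu-\tilde\mu)-(I-A)\tilde\mu .$$
The columns of $A$ have squared norm at most $\kappa$. So the first term has expected squared norm at most $L\kappa\mu(J)\le L\kappa d$. The second has squared norm at most $\kappa\mu(T_0)^2\le8\kappa d$. The third is bounded by (8).

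By (7), $\tilde\mu$ lies in the convex set onto which we project. Therefore
$$\mathbb E\|\hat\mu-\tilde\mu\|^2\lesssim\frac{d}{|J|}\,L^3(r+v/g). \tag{9}$$

**Hellinger error.** Let $\omega_y=\nu_y+(e_J+L^2)/|J|$. We have $\mu(J)\le2\nu(J)+2e_J$. Since $J$ lies in one bucket, $\nu(J)\le2|J|\nu_y$ for every $y\in J$. With (7), these give $d/|J|\le16\omega_y$.

The triangle inequality through $\nu$ and $\mu$ gives
$$h^2_{J'}(\omega,\tilde\mu)\le3\big((e_J+L^2)+e_J+8L\big).$$
Also $h^2_{J'}(\hat\mu,\mu)\le2h^2_{J'}(\hat\mu,\tilde\mu)+16L$. Apply Lemma 1(iv) to $(\hat\mu_y,\tilde\mu_y,\omega_y)$ with $\epsilon=1/(384L)$, sum over $y\in J'$, and use (9). The coefficient of $e_J$ is $12\epsilon=1/(32L)$, and (6) follows.

**Summing over the iterations.** There are at most $L$ buckets. By Lemma 5, each takes at most $1+\log_2k<L$ iterations. The sets $J'$ partition $[k]$, and each symbol lies in at most $L$ of the sets $J$. Summing (6),
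$$\mathbb E\,h^2(\hat\mu,\mu)\le\tfrac1{32}\,s\,h^2(p,q)+O\big(L^6(r+v/g)\big).$$
By Lemma 1(iii) and $s\le n$, we have $s\,h^2(p,q')\le8h^2(\hat\mu,\mu)+4$. This proves the proposition. ∎
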